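\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ovl}[1]{\overline{#1}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Universal Consistency of Wasserstein $k$-NN Classifiers from Samples:\\ A Threshold at Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency theorems for the Wasserstein $k$-nearest neighbor classifier ($k$-NN) assume that the measures to be classified are known exactly. We study the case where each of the $n$ training measures is seen only through $m$ sample points, and the $2$-Wasserstein distance is computed between empirical measures. The measures are Gaussian, or belong to any smooth parametric family on a closed manifold. If the base space has dimension $d\le 4$, we show that $k$-NN is universally consistent however $m$ and $n$ tend to infinity. For every $d\ge5$ this is false, already for isotropic Gaussians, and it is large samples that cause the failure. Universal consistency holds whenever $\liminf m^{1-d/4}(n/k)^{1/m}>0$. This condition is also necessary for Gaussians when $d\ge 6$, and in a range of sample sizes when $d=5$. For $d\geq 5$ it allows only about $\log n/\log\log n$ points per measure. The positive result rests on an approximate monotonicity formula for the probability that an empirical measure falls in a Wasserstein ball, which is valid no matter how small that probability is.
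\\
2020 Math Subject Classification: 62H30, 62G20, 49Q22
\end{abstract}

\section{Introduction}
Let $X$ be $\R^d$ or a $d$-dimensional Riemannian manifold. For $p\ge1$, the $p$-Wasserstein distance between probability measures on $X$ is
\[
W_p(\mu,\nu)=\inf_{\pi}\Big(\int \dist(x,y)^p\,d\pi(x,y)\Big)^{1/p},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. A standard way to classify measures is to take a majority vote among the $k$ nearest training measures in this distance. Ponnoprat~\cite{Pon} began the study of its universal consistency. He proved it for several finite-dimensional families, among them the Gaussian measures under $W_2$, and asked about other parametric families.

These theorems take the measures as given. In many applications one has only a sample from each measure, such as the cells drawn from a patient or the points of a scan, and one compares empirical measures. This paper asks whether the classifier is still consistent in that situation.

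Let $\{\mu_\theta\}_{\theta\in\Theta}$ be a family of probability measures on $X$, which we call a \emph{model}. Let $\pr$ be a distribution of pairs $(\theta,Y)\in\Theta\times\{0,1\}$. We write $\rho$ for the law of $\theta$ and $\eta(\theta)=\pr(Y=1\mid\theta)$. An observer who knows $\mu_\theta$ can attain the \emph{Bayes risk}
\[
R^*=\E[\min\{\eta(\theta),1-\eta(\theta)\}].
\]
Given $(\theta,Y)$, we draw a \emph{bag} $Z=(Z_1,\dots,Z_m)$ of independent points from $\mu_\theta$, with empirical measure $\hat Z=\frac1m\sum_i\delta_{Z_i}$. The distance between two bags is
\begin{equation}\label{eq:W}
W(Z,z)=W_2(\hat Z,\hat z)=\min_{\pi\in S_m}\Big(\frac1m\sum_{i=1}^m\dist(Z_i,z_{\pi(i)})^2\Big)^{1/2}.
\end{equation}
Take $n$ independent copies $(\theta^i,Z^i,Y^i)$ of $(\theta,Z,Y)$. The training set is $D_n=\{(Z^i,Y^i)\}_{i\le n}$, and the parameters are hidden. Let $\eta_n(z)$ be the mean label of the $k$ training bags closest to $z$. The \emph{$k_n$-NN classifier} is $g_n(z)=\mathbf 1_{\eta_n(z)\ge1/2}$, and its error probability on a new bag is
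\[
R_n=\pr(g_n(Z)\neq Y\mid D_n).
\]
Both $k=k_n$ and $m=m_n$ depend on $n$. We call these sequences \emph{admissible} if
\[
k_n\to\infty,\qquad k_n/n\to0,\qquad m_n\to\infty,
\]
and we assume this throughout.

\begin{Def}[Universal Consistency]
For given sequences $(k_n)$ and $(m_n)$, the $k_n$-NN classifier is \emph{universally consistent} on a model if, for every distribution $\pr$,
\begin{itemize}
\item $\E[R_n]\to R^*$, and
\item $R_n\to R^*$ almost surely, in case $k_n/\log n\to\infty$.
\end{itemize}
\end{Def}

For Gaussian measures, both iterated limits are well behaved. If $m\to\infty$ first, we are back in the setting of~\cite{Pon}. If $m$ is fixed, the bags form a quotient of $\R^{md}$ by a finite group of isometries, and the argument of Stone~\cite{Stone} applies; the limiting risk then tends to $R^*$ with $m$. Neither fact controls the joint limit. Stone's constant grows exponentially in $md$, and the sampling error cannot be treated as a small perturbation because $\eta$ is only measurable.

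We show that the joint limit depends on the dimension of the base space. It is always correct if $d\le4$. If $d\ge5$, the error probability can come close to one on a problem with zero Bayes risk.

\subsection{Prior work}
In a fixed separable metric space, $k_n$-NN is consistent when the Lebesgue differentiation theorem holds~\cite{CG,CD}. For complete spaces, that theorem holds for all measures exactly when the metric dimension is $\sigma$-finite~\cite{Preiss,AQ}, and Pestov~\cite{Pestov} recently showed that this is also necessary for universal consistency. The positive results of~\cite{Pon} follow this route, as does the work of Hohmeier, Fraiman and Moosm\"uller~\cite{HFM} on Gromov--Wasserstein spaces. All of these results concern a data distribution that does not change with $n$.

Learning from bags is known in regression as two-stage sampling. The theory in~\cite{Poczos,Szabo,Bachoc} treats kernel methods, under smoothness assumptions on the regression function. There the concern is to have enough points per bag. We know of no earlier universal consistency theorem for Wasserstein $k$-NN with growing bags.

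The source of the failure has been seen in other settings. Empirical Wasserstein losses have biased gradients~\cite{Bellemare}, and in high dimension they can favor overly concentrated measures~\cite{Stanczuk}. For high-dimensional vectors, nearest neighbors tend to come from the class of smaller variance~\cite{HMN}. What we add is the point at which such a bias destroys consistency, and a proof that it does no harm before that point.

We use the matching rates of Ledoux and Zhu~\cite{LZ} and of Borda~\cite{Borda}. The idea of studying $W_2$ between empirical measures through the spectrum of a Laplacian is familiar from Ambrosio, Stra and Trevisan~\cite{AST}. We also use the differentiation theorem of Morse~\cite{Morse} for star-shaped sets.

\subsection{The main results}
All results are governed by the condition
\begin{equation}\label{eq:star}
\liminf_{n\to\infty}\ m_n^{1-d/4}\Big(\frac{n}{k_n}\Big)^{1/m_n}>0. \tag{$\star$}
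\end{equation}
It always holds when $d\le4$. When $d\ge5$ it says that $\log(n/k_n)\ge(\frac d4-1)m_n\log m_n-O(m_n)$, which is an \emph{upper} bound on the bag size. We begin with the negative results.

\begin{Th}\label{th:neg}
Let $d\ge5$ and suppose that \eqref{eq:star} fails. If $d=5$, suppose also that $m_n=o(\log^5(n/k_n))$. Then for every $\epsilon\in(0,1)$ there is a distribution $\pr$, carried by countably many Gaussian measures $N(0,\tau^2I_d)$, such that
\[
R^*=0\qquad\text{and}\qquad\limsup_{n\to\infty}\E[R_n]\ge1-\epsilon .
\]
\end{Th}

The failure is caused by sampling alone. If the measures are observed exactly, a countably supported distribution is never a counterexample~\cite{CD}.\footnote{For the same reason, the atomic distribution used in Section~4 of the arXiv version of~\cite{Pon} does not establish the negative theorem stated there. We do not use that theorem.}

In slightly higher dimensions no special construction is needed. The next theorem also covers the Earth Mover's Distance $W_1$, and applies for instance to $m_n=n$ and $k_n=\lceil\sqrt n\rceil$.

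\begin{Th}\label{th:nat}
Let $d\ge7$, $m_n=o((n/k_n)^{d/2})$ and $\log n=o(m_n^{1-6/d})$. Let the two labels be equally likely. Suppose that label $1$ goes with a fixed measure $\mu$ on $\R^d$, and label $0$ with the image of $\mu$ under $x\mapsto\tau x$, where $\tau$ is uniform on $[\frac12,\frac32]$. Then $R^*=0$. In each of the following cases, a new bag with label $1$ is misclassified with probability tending to one:
\begin{itemize}
\item[(a)] $\mu=N(0,I_d)$, and bags are compared by $W_2$;
\item[(b)] $\mu$ has compact support and a bounded density, and bags are compared by $W_1$.
\end{itemize}
\end{Th}

Our main contribution is the converse of Theorem~\ref{th:neg}, which holds well beyond the Gaussian family.

\begin{Def}
A \emph{regular model} of base dimension $d$ is a family $\mu_\theta=f_\theta\,dx$, $\theta\in\Theta$, of one of two kinds.
\begin{itemize}
\item[(G)] $X=\R^d$, and the family consists of all nondegenerate Gaussian measures. Here $\theta$ is the pair of mean and covariance, and it ranges over an open set $U=\Theta\subset\R^D$.
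\item[(S)] $X$ is a compact connected Riemannian manifold of dimension $d$ without boundary, and $\Theta$ is a compact subset of an open set $U\subset\R^D$. The probability densities $f_\theta(x)$ are positive and $C^\infty$ on $U\times X$. The map $\theta\mapsto f_\theta$ is injective, and its $D$ partial derivatives are linearly independent at each $\theta\in U$.
\end{itemize}
\end{Def}

The number $D$ of parameters is arbitrary. Case (S) includes compact parts of smooth minimal exponential families, such as the von Mises--Fisher family on a sphere. It also includes the mixtures of finitely many linearly independent smooth positive densities, and finite series in a smooth basis that are bounded below by a positive constant.

\begin{Th}\label{th:pos}
If \eqref{eq:star} holds, then the $k_n$-NN classifier is universally consistent on every regular model of base dimension $d$.
\end{Th}

\begin{Cor}\label{cor}
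\begin{itemize}
\item[(i)] The $k_n$-NN classifier is universally consistent on all regular models of base dimension $d$, for all admissible sequences, if and only if $d\le4$.
\item[(ii)] Let $d\neq5$ and fix admissible sequences. Then universal consistency on all regular models, universal consistency on $\{N(0,\tau^2I_d)\}_{\tau>0}$, and \eqref{eq:star} are equivalent.
\item[(iii)] Put $L_n=\log(n/k_n)$. In every dimension, the classifier is universally consistent on all regular models if one keeps only the first $\min\{m_n,\lfloor L_n/(d\log L_n)\rfloor\}$ points of each bag.
\end{itemize}
\end{Cor}

For the ``only if'' in (i), apply Theorem~\ref{th:neg} with $k_n=\lceil\sqrt n\rceil$ and $m_n=\lceil\log n\rceil$. In (iii) the reduced size $m$ satisfies $(n/k_n)^{1/m}\ge L_n^d\ge m^d$ for large $n$, so \eqref{eq:star} holds. The remaining claims are immediate.

Here is an informal reason for \eqref{eq:star}. Let
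\begin{equation}\label{eq:xi}
\xi=\xi_n=m^{-1/d}(k/n)^{1/(md)} .
\end{equation}
For $d\ge3$, one expects the $k$-th nearest of $n$ bags from the same measure to lie at distance about $\xi$. Changing the parameter of a neighbor by $h$ adds about $h^2$ to $W^2$. It can also save about $h\xi^2$, because points from a more concentrated measure are easier to match. Hence the neighbors have parameters that are off by about $\xi^2$. On the other hand, a bag determines its parameter only up to $m^{-1/2}$. Condition \eqref{eq:star} is exactly the statement that $\xi^2=O(m^{-1/2})$.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:neg} proves Theorem~\ref{th:neg}. Section~\ref{sec:mono} contains the two differential inequalities behind Theorem~\ref{th:pos}, whose proof is completed in Section~\ref{sec:pos}. Theorem~\ref{th:nat} is proved in Section~\ref{sec:nat}.

\section{Notations}
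Open and closed balls are written $B(x,r)$ and $\ovl B(x,r)$, and $\conv$ is the convex hull. On a manifold, $|x|$ is the distance from $x$ to a fixed point. We set $d_*=\max\{d,4\}$. The law of a bag from $\mu_\theta$ is $P_\theta=\mu_\theta^{\otimes m}$, with expectation $E_\theta$. The derivative in $\theta$ along $v\in\R^D$ is $\partial_v$, while $\nabla$ acts on $X$ or $X^m$. For a function $e$ on $X$ and a vector field $V$ on $X^m$, let
\[
\LL_\theta e=\frac{\dv(f_\theta\nabla e)}{f_\theta},\qquad \dv_\theta V=\frac{\dv(f_\theta^{\otimes m}V)}{f_\theta^{\otimes m}} .
\]
The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

\section{Preliminary results}\label{sec:prelim}

The parameters of the neighbors of a bag do not fill a ball. We therefore need a differentiation theorem for a wider class of sets.

\begin{Def}
Let $\kappa\in(0,1)$ and $R>0$. A nonempty Borel set $M\subset\R^D$ is a \emph{$\kappa$-Morse set} at $x$ of radius $R$ if $M\subset\ovl B(x,R)$ and $\conv(\{a\}\cup\ovl B(x,\kappa R))\subset M$ for all $a\in M$.
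\end{Def}

The next theorem is due to Morse~\cite{Morse}. Appendix~\ref{sec:app} has a proof of the form that we use.

\begin{Th}\label{th:morse}
Let $\rho$ be a Borel probability measure on $\R^D$ and $\eta$ a bounded Borel function. Then $\rho$-almost every $x$ lies in the support of $\rho$ and satisfies, for all $\kappa\in(0,1)$,
\begin{equation}\label{eq:morse}
\Omega_\kappa(x,t):=\sup_M\frac1{\rho(M)}\int_M|\eta-\eta(x)|\,d\rho\ \longrightarrow\ 0\qquad\text{as }t\downarrow0,
\end{equation}
where $M$ ranges over the $\kappa$-Morse sets at $x$ of radius at most $t$.
\end{Th}

Next we compute how the distance changes when all points of a bag move along a gradient field.

\begin{Lemma}\label{lem:F}
Fix $z\in X^m$ and let $F(Z)=W(Z,z)^2$. Then $F$ is locally Lipschitz, its sublevel sets are compact, and its level sets are null. At each point $Z$ where $F$ is differentiable, every smooth $e$ satisfies
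\begin{equation}\label{eq:var}
\Big|\sum_{i=1}^m\nabla e(Z_i)\cdot\nabla_iF(Z)-2\int e\,d(\hat Z-\hat z)\Big|\le\|\nabla^2e\|_\infty F(Z).
\end{equation}
\end{Lemma}
\begin{proof}
The first two claims follow from \eqref{eq:W}. Let $\pi$ be optimal at $Z$, and let $\gamma_i:[0,1]\to X$ be a minimizing geodesic from $Z_i$ to $z_{\pi(i)}$. Keeping $\pi$ fixed, the first variation formula gives $V\cdot\nabla F\le-\frac2m\sum_iV_i\cdot\gamma_i'(0)$ for every tangent vector $V$. Applied to $\pm V$, this yields $\nabla_iF=-\frac2m\gamma_i'(0)$. Now \eqref{eq:var} follows by summing Taylor's inequality
\[
|e(z_{\pi(i)})-e(Z_i)-\nabla e(Z_i)\cdot\gamma_i'(0)|\le\tfrac12\|\nabla^2e\|_\infty\dist(Z_i,z_{\pi(i)})^2 .
\]
We also get $|\nabla F|^2=4F/m$ almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on a level set, and $\{F=0\}$ is finite. Hence all level sets are null.
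\end{proof}

In particular, distance ties have probability zero. The last lemma lists what we need to know about regular models.

\begin{Lemma}\label{lem:reg}
Fix $\theta_0\in\Theta$ in a regular model. There are a closed ball $B_0\subset U$ centered at $\theta_0$ and positive constants $c,C,q$ and $C_N$ $(N\geq1)$ with the following properties. For each $\theta\in B_0$ there is a finite or infinite orthonormal sequence $(e_j)_{j\ge1}$ of smooth mean-zero functions in $L^2(\mu_\theta)$, with $\LL_\theta e_j=-\lambda_je_j$, such that:
\begin{itemize}
\item[(R1)] $c\le\lambda_j\le Cj^q$, and $|\nabla^le_j(x)|\le Cj^q(1+|x|)^{2-l}$ for $l=0,1,2$.
\item[(R2)] $\partial_v\log f_\theta=\sum_js_j(v)e_j$ with $s_j$ linear in $v$. For $|v|=1$ we have $|s_j(v)|\le C_Nj^{-N}$ for all $N$, and $\sum_js_j(v)^2/\lambda_j\ge c$.
\item[(R3)] $|\int e_j\,d\mu_{\theta_0}-s_j(\theta_0-\theta)|\le Cj^q|\theta-\theta_0|^2$.
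\item[(R4)] $|\int e_j\,d(\hat z-\mu_{\theta_0})|\le Cj^q\,\Gamma(z)$ for all bags $z$, where $\Gamma$ depends on neither $\theta$ nor $j$, and $E_{\theta_0}\Gamma^2\le C/m$.
\item[(R5)] $W_2(\mu_\theta,\mu_{\theta_0})\le C|\theta-\theta_0|$ and $E_\theta W_2(\hat Z,\mu_\theta)\le Cm^{-1/d_*}$.
\item[(R6)] $ce^{-C|x|^2}\le f_\theta(x)\le C$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(R7)] For every $t>0$ there are $t',r',c'>0$ such that $\int\log f_\theta\,d\nu\le\int\log f_{\theta'}\,d\nu-c'$ whenever $\theta\in\Theta\setminus B(\theta_0,t)$, $\theta'\in B(\theta_0,t')$ and $W_2(\nu,\mu_{\theta_0})\le r'$.
\end{itemize}
\end{Lemma}
\begin{proof}
\emph{Case (G).} In the principal coordinates of $\mu_\theta$, the operator $\LL_\theta$ is a sum of one-dimensional Ornstein--Uhlenbeck operators. Let the $e_j$ be the normalized Hermite polynomials of degrees one and two in these coordinates. They are eigenfunctions, and their coefficients are bounded uniformly on $B_0$. For $v\neq0$ the score $\partial_v\log f_\theta$ is a nonzero mean-zero polynomial of degree at most two. With compactness, this gives (R1) and (R2).

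The map $\theta'\mapsto\int e_j\,d\mu_{\theta'}$ is a polynomial that vanishes at $\theta$ and has derivative $s_j$ there, which gives (R3). In (R4), let $\Gamma$ be the largest difference between the moments of $\hat z$ and $\mu_{\theta_0}$ of order at most two. Property (R6) is clear.

For (R5), write $\mu_\theta$ as an affine image of $\gamma=N(0,I_d)$, depending smoothly on $\theta$. By \cite[Theorem 1]{LZ}, a sample from $\gamma$ satisfies $\E W_2^2(\hat Z,\gamma)\le Cm^{-2/d}$ for $d\ge3$. For $d<4$ we project from dimension four.

For (R7), let $\vartheta$ be the mean and covariance of $\nu$, which is close to $\theta_0$ if $r'$ is small. Then $\int\log f_\theta\,d\nu=-\mathrm{KL}(\mu_\vartheta\|\mu_\theta)$, up to a term that does not depend on $\theta$. This divergence is continuous and vanishes only at $\theta=\vartheta$. It tends to infinity as $\theta$ leaves the compact subsets of $U$, uniformly for $\vartheta$ near $\theta_0$. The claim follows.

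\emph{Case (S).} Let the $e_j$ be the nonconstant eigenfunctions of $\LL_\theta$, in order of increasing eigenvalue. Property (R6) is clear. The min-max principle and Weyl's law give $cj^{2/d}\le\lambda_j\le Cj^{2/d}$. Elliptic regularity gives $\|e_j\|_{H^{2l}}\le C(l)\lambda_j^l$ for each $l$, uniformly on $B_0$. So (R1) follows from the Sobolev embedding. Point masses are bounded in the Hilbert space $H^{-d}$, so (R4) holds with $\Gamma(z)=\|\hat z-\mu_{\theta_0}\|_{H^{-d}}$.

The decay in (R2) follows from $s_j(v)=\lambda_j^{-l}\int e_j\,(-\LL_\theta)^l(\partial_v\log f_\theta)\,d\mu_\theta$. By linear independence and compactness, $\sum s_j(v)^2\ge c$. Hence $\sum s_j^2/\lambda_j\ge(\sum s_j^2)^2/\sum\lambda_js_j^2\ge c$. Property (R3) is Taylor's formula for $f_{\theta_0}$ around $\theta$.

The first half of (R5) follows from the bound $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of~\cite{Peyre} and the Poincar\'e inequality. The second half follows from \cite[Theorems 2 and 3]{Borda}. They state that, for densities with a common positive lower bound, $\E W_2^2(\hat Z,\mu)$ is at most $C/m$, $C(\log m)/m$ and $Cm^{-2/d}$ when $d=1$, $d=2$ and $d\ge3$, respectively.

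Finally, the functions $\log f_\theta$ with $\theta\in\Theta\cup B_0$ are uniformly Lipschitz. So in (R7) we may replace $\nu$ by $\mu_{\theta_0}$ at a cost of $Cr'$. The function $\mathrm{KL}(\mu_{\theta_0}\|\mu_\theta)$ is continuous and vanishes only at $\theta_0$, and $\Theta$ is compact. This proves (R7).
\end{proof}

\section{The $k_n$-NN classifier is not universally consistent when the bags are large}\label{sec:neg}

In this section $d\ge5$, and $P_\tau$ is the law of a bag from $N(0,\tau^2I_d)$. We write $\|Z\|^2=\frac1m\sum_i|Z_i|^2$ and $L=\log(n/k)$. With $\xi$ as in \eqref{eq:xi}, put
\[
b_n=\min\{m\xi^4,\ \xi^3\sqrt{mL}\},\qquad I_n=\Big[1-\frac{\xi^2}{64d},\ 1-\frac{\xi^2}{128d}\Big].
\]
We assume that $b_n\to\infty$ along an infinite set $\mathcal N$ of integers. The first lemma says that a ball around a standard Gaussian bag is much more likely to be hit by a slightly narrower Gaussian.

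\begin{Lemma}\label{lem:ratio}
There is $c_d>0$ such that the following holds for every $A>0$ and all large $n\in\mathcal N$. Let $|\|z\|^2-d|\le Am^{-1/2}$, and choose $r$ so that $\mathcal B=\{Z:W(Z,z)\le r\}$ has $P_1(\mathcal B)=k/(4n)$. Then
\[
P_\tau(\mathcal B)\ge\min\Big\{\frac12,\ \frac{k}{8n}e^{c_db_n}\Big\}\qquad\text{for all }\tau\in I_n.
\]
\end{Lemma}
\begin{proof}
The set $\mathcal B$ is a union of $m!$ balls of radius $r\sqrt m$ in $\R^{md}$. Each has volume at most $(2\pi er^2/d)^{md/2}$, and the density of $P_1$ is at most $(2\pi)^{-md/2}$. Since $d>e$, we get $k/(4n)\le(mr^d)^m$, and so $r\ge\xi/2$.

Write $\tau=1-h$, and split $\mathcal B$ into
\[
\mathcal B_1=\{Z\in\mathcal B:\|Z\|^2<\|z\|^2-r^2/2\},\qquad\mathcal B_2=\mathcal B\setminus\mathcal B_1 .
\]
One of these has $P_1$-measure at least $k/(8n)$.

Suppose it is $\mathcal B_1$. Since $m\xi^4\to\infty$, for large $n$ we have $\|Z\|^2\le d-\xi^2/16$ on $\mathcal B_1$. There,
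\[
\frac1m\log\frac{dP_\tau}{dP_1}=-d\log\tau-\frac{\tau^{-2}-1}2\|Z\|^2\ge dh-(h+2h^2)\Big(d-\frac{\xi^2}{16}\Big)\ge\frac{h\xi^2}{32}.
\]
Hence $P_\tau(\mathcal B)\ge\frac k{8n}e^{cm\xi^4}$.

Suppose it is $\mathcal B_2$. Expanding the squares in \eqref{eq:W} gives the identity
\[
W(\tau Z,z)^2=\tau W(Z,z)^2+h(\|z\|^2-\tau\|Z\|^2).
\]
We have $\|z\|^2\le2d$ and $h\le r^2/(16d)$. So for $Z\in\mathcal B_2$,
\[
W(\tau Z,z)^2\le r^2-\tfrac12hr^2+h^2\|z\|^2\le r^2(1-h/4),
\]
and $W(\tau Z,z)\le r-hr/8$. Thus $\mathcal B$ contains the Euclidean neighborhood of $\tau\mathcal B_2$ of radius $a=\sqrt m\,hr/8\ge c\sqrt m\,\xi^3$. Also $P_\tau(\tau\mathcal B_2)=P_1(\mathcal B_2)\ge k/(8n)$.

Let $\Phi$ be the standard normal distribution function and $x=\Phi^{-1}(k/(8n))$. For large $n$ we have $x\le-\sqrt L$. As $\tau\le1$, the Gaussian isoperimetric inequality~\cite{Borell,ST} gives $P_\tau(\mathcal B)\ge\Phi(x+a)$. If $a\ge|x|$, this is at least $1/2$. Otherwise we use $(\log\Phi)'(s)\ge|s|$ for $s\le0$ to get
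\[
\Phi(x+a)\ge\Phi(x)e^{a|x|/2}\ge\frac k{8n}e^{c\xi^3\sqrt{mL}}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:fool}
Let $0<\pr(Y=0)<1$. Suppose that label $1$ goes with $N(0,I_d)$, and label $0$ with $N(0,\tau^2I_d)$, where $\tau$ has law $\nu$. If
\begin{equation}\label{eq:fool}
\nu(I_n)\min\{n/k,\ e^{c_db_n}\}\to\infty\quad\text{along }\mathcal N,
\end{equation}
then $\pr(g_n(Z)=0\mid Y=1)\to1$ along $\mathcal N$.
\end{Lemma}
\begin{proof}
A new bag $z$ with label $1$ meets the assumption of Lemma~\ref{lem:ratio} with probability at least $1-2d/A^2$. Fix such a $z$. The number of training bags in $\mathcal B$ with label $1$ is binomial with mean at most $k/4$. By \eqref{eq:fool}, the number with label $0$ is binomial with mean at least $2k$ for large $n$. With probability tending to one, the first number is less than $k/2$ and the second is at least $k$. Then all $k$ neighbors lie in $\mathcal B$, and $g_n(z)=0$. It remains to let $A\to\infty$.
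\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
We have $(\xi^2\sqrt m)^{d/2}=m^{d/4-1}(k/n)^{1/m}$. As \eqref{eq:star} fails, $m\xi^4\to\infty$ along a subsequence. We check that $b_n\to\infty$ along it. If $L\ge m$, then
\[
\xi^3\sqrt{mL}\ge(m\xi^4)^{3/4}m^{1/4}.
\]
If $L\le m$, then $\xi\ge(em)^{-1/d}$ and
\begin{equation}\label{eq:bn}
\xi^3\sqrt{mL}\ge c\,m^{1/2-3/d}\sqrt L .
\end{equation}
This tends to infinity for $d\ge6$ because $L\to\infty$, and for $d=5$ because $L^5/m\to\infty$.

Choose a further subsequence $(n_l)$ along which $2^{-l}\min\{n/k,e^{c_db_n}\}\to\infty$. Pick $\tau_l\in I_{n_l}$, and apply Lemma~\ref{lem:fool} with $\nu=\sum_{l\ge1}2^{-l}\delta_{\tau_l}$ and $\pr(Y=0)=\epsilon$. We obtain $\liminf_l\E[R_{n_l}]\ge1-\epsilon$. Since no $\tau_l$ equals $1$, we have $R^*=0$.
\end{proof}

\section{Monotonicity of ball probabilities}\label{sec:mono}

Fix a regular model, a point $\theta_0\in\Theta$ and a number $A\ge1$. Take $m$ so large that $Am^{-1/d_*}\le1$.

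\begin{Def}
A bag $z$ is \emph{typical} if
\begin{itemize}
\item $\Gamma(z)\le Am^{-1/2}$ and $W_2(\hat z,\mu_{\theta_0})\le Am^{-1/d_*}$;
\item in case $d\ge5$, at most $m$ pairs $i<j$ have $\dist(z_i,z_j)\le m^{-2/9}$.
\end{itemize}
\end{Def}

For $d\ge5$, the expected number of such pairs under $P_{\theta_0}$ is $O(m^{2-2d/9})=o(m)$. By (R4), (R5) and Markov's inequality,
\begin{equation}\label{eq:typ}
\lim_{A\to\infty}\liminf_{m\to\infty}P_{\theta_0}(Z\text{ is typical})=1 .
\end{equation}

Let $z$ be typical and $0<r\le1$. Put $F=W(\cdot,z)^2$ and
\[
K(\theta)=P_\theta(F\le r^2),\qquad h_0=m^{-1/2}+r^2 .
\]
The function $K$ is smooth and positive on $U$. It is the weight that the classifier gives to training bags with parameter $\theta$. We will bound its variation within distance about $h_0$ of $\theta_0$, and show that farther out it almost increases toward $\theta_0$. Constants may now depend on the model, $\theta_0$ and $A$. They do not depend on $m$, $z$, $r$, $\theta$, or the direction of differentiation.

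Since $K$ may be exponentially small in $m$, we need relative estimates, and we cannot discard unlikely bags. The following lemma replaces them by pointwise inequalities on the whole ball. For a unit vector $v$, let $S(Z)=\sum_i\partial_v\log f_\theta(Z_i)$.

\begin{Lemma}\label{lem:ibp}
Let $V$ be a $C^1$ vector field on $X^m$ and $b\ge0$. Suppose that, almost everywhere on $\{F\le2r^2\}$,
\[
V\cdot\nabla F\le0\qquad\text{and}\qquad S+\dv_\theta V\ge-b .
\]
Then $\partial_v\log K(\theta)\ge-b$.
\end{Lemma}
\begin{proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,r^2]$ and to $0$ on $[2r^2,\infty)$. The function $\chi(F)$ is Lipschitz with compact support. By the divergence theorem,
\[
E_\theta[\chi(F)\dv_\theta V]=-E_\theta[\chi'(F)\,V\cdot\nabla F]\le0 .
\]
Hence $E_\theta[\chi(F)S]\ge-bE_\theta[\chi(F)]$. Let $\chi$ decrease to $\mathbf 1_{[0,r^2]}$, and note that $\partial_vK=E_\theta[\mathbf 1_{F\le r^2}S]$.
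\end{proof}

We build $V$ from the eigenfunctions in Lemma~\ref{lem:reg}. Fix $\theta\in B_0$ and a scale $t>0$. Write $s_j=s_j(v)$ and
\[
V^j(Z)=\frac1{\lambda_j}\big(\nabla e_j(Z_1),\dots,\nabla e_j(Z_m)\big),\qquad y_j(Z)=\frac1t\int e_j\,d\hat Z,\qquad G_j=\frac{\lambda_j}{2t}\,V^j\cdot\nabla F .
\]
Then $S=mt\sum_js_jy_j$ and $\dv_\theta V^j=-mty_j$. So for $V=\sum_ja_j(Z)V^j$,
\begin{align}
V\cdot\nabla F&=2t\sum_j\frac{a_jG_j}{\lambda_j},\label{eq:A}\\
S+\dv_\theta V&=mt\sum_j(s_j-a_j)y_j+\sum_jV^j\cdot\nabla a_j .\label{eq:B}
\end{align}
On $\{F\le2r^2\}$ we have $W_2(\hat Z,\mu_{\theta_0})\le3$, so the second moment of $\hat Z$ is bounded. Therefore (R1) gives
\begin{equation}\label{eq:C}
|V^j\cdot\nabla y_l|=\frac1{t\lambda_j}\Big|\int\nabla e_j\cdot\nabla e_l\,d\hat Z\Big|\le\frac{Cj^ql^q}t .
\end{equation}
Almost everywhere on the same set, \eqref{eq:var}, (R1), (R3) and (R4) give
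\begin{equation}\label{eq:D}
\Big|G_j-y_j+\frac{s_j(\theta_0-\theta)}t\Big|\le Cj^q\,\frac{|\theta-\theta_0|^2+h_0}t .
\end{equation}

To absorb the error in \eqref{eq:D} we use soft thresholds. For $\epsilon>0$, let $T_\epsilon$ be an odd $C^1$ function that vanishes on $[-\epsilon,\epsilon]$ and satisfies $0\le T_\epsilon'\le1$ and $|T_\epsilon(x)-x|\le2\epsilon$. Then
\begin{equation}\label{eq:T}
|G+x|\le\epsilon\quad\Longrightarrow\quad T_\epsilon(x)\,G\le0 .
\end{equation}
Put $N=2q+2$. In both proofs below, the $C^1$ norm of $a_j$ on a compact set is $O(j^{q-N})$ for fixed $m$ and $t$. By (R1), the series for $V$ then converges in $C^1$ on compact sets, which justifies \eqref{eq:A} and \eqref{eq:B}.

\begin{Lemma}\label{lem:harnack}
If $t\ge h_0$ and $\theta\in B_0\cap\ovl B(\theta_0,t)$, then $|\partial_v\log K(\theta)|\le Cmt$ for every unit vector $v$.
\end{Lemma}
\begin{proof}
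By \eqref{eq:D} and (R2), $|G_j-y_j|\le C'j^q$ for some constant $C'$. Let $w_j=j^{-N}$ and $a_j=w_jT_{C'j^q}(-y_j)$. By \eqref{eq:A} and \eqref{eq:T}, $V\cdot\nabla F\le0$. Next,
\[
(s_j-a_j)y_j\ge w_jy_j^2-(|s_j|+2C'w_jj^q)|y_j|\ge-\frac{(|s_j|+2C'w_jj^q)^2}{4w_j},
\]
and the sum of the right-hand sides is at least $-C$ by (R2). By \eqref{eq:C}, we also have $\sum_j|V^j\cdot\nabla a_j|\le Ct^{-1}\sum_jw_jj^{2q}\le C/t$. Since $1/t\le mt$, \eqref{eq:B} gives $S+\dv_\theta V\ge-Cmt$. Now apply Lemma~\ref{lem:ibp} to $v$ and to $-v$.
\end{proof}

The next lemma is the main step. It combines two vector fields. The first carries the bag along with the parameter. It has no cost in probability, but it brings the bag closer to $z$ only on part of the ball. The second pulls each Fourier coefficient of the bag toward that of $z$. It never increases the distance, and it gains probability on the rest of the ball. That gain pays for gluing the two fields together.

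\begin{Lemma}\label{lem:mono}
There is $\omega\in(0,1)$ with $\ovl B(\theta_0,\omega)\subset B_0$ and the following property. Let $t=|\theta-\theta_0|$ satisfy $h_0/\omega\le t\le\omega$, and let $v$ be a unit vector with $|v-(\theta_0-\theta)/t|\le\omega$. Then
\[
\partial_v\log K(\theta)\ge-\frac C{mt^3}.
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:D} and (R2), almost everywhere on $\{F\le2r^2\}$,
\begin{equation}\label{eq:E}
|G_j-(y_j-s_j)|\le\epsilon j^q ,
\end{equation}
where $\epsilon=C\omega$ and $C$ does not depend on $\omega$. So we may take $\epsilon$ as small as we wish. Define
\[
\sigma=\sum_j\frac{s_j^2}{\lambda_j}\ge c,\qquad\ell(Z)=\frac1\sigma\sum_j\frac{s_jy_j}{\lambda_j}.
\]

\emph{The first field} has coefficients $s_j$. By \eqref{eq:E} and (R2), $\sum_js_jG_j/\lambda_j\le\sigma(\ell-1)+C\epsilon$. For small $\epsilon$ we conclude that
\begin{equation}\label{eq:f1}
\sum_j\frac{s_jG_j}{\lambda_j}\le0\qquad\text{where }\ell\le\tfrac12 .
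\end{equation}

\emph{The second field} depends on an integer $J$. Let $w_j=1$ for $j\le J$ and $w_j=j^{-N}$ for $j>J$. The coefficients are
\[
u_j=w_jT_{\epsilon j^q}(s_j-y_j).
\]
By \eqref{eq:T} and \eqref{eq:E},
\begin{equation}\label{eq:f2}
u_jG_j\le0\qquad\text{for all }j.
\end{equation}
Let $Q=(\sum_jw_jy_j^2)^{1/2}$. The number $s_j-u_j$ differs from $w_jy_j$ by at most $(1-w_j)|s_j|+2\epsilon w_jj^q$. The inequality $wy^2-\beta|y|\ge wy^2/2-\beta^2/(2w)$ therefore gives
\[
\sum_j(s_j-u_j)y_j\ge\frac{Q^2}2-\sum_{j>J}j^Ns_j^2-4\epsilon^2\sum_jw_jj^{2q}.
\]
Since $w_j\ge j^{-N}$, the Cauchy--Schwarz inequality and (R2) give $|\ell|\le CQ$, with $C$ independent of $J$. So there is $c_0>0$, independent of $J$, such that $Q\ge c_0$ where $\ell\ge\frac14$. We first choose $J$ and then $\epsilon$, so that each of the two subtracted terms is at most $c_0^2/8$. By (R2), these choices are uniform in $\theta$ and $v$. Thus
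\begin{equation}\label{eq:f3}
\sum_j(s_j-u_j)y_j\ge\frac{Q^2}4\quad\text{and}\quad Q\ge c_0\qquad\text{where }\ell\ge\tfrac14 .
\end{equation}

\emph{Gluing.} Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Writing $\psi=\psi(\ell)$, set
\[
a_j=(1-\psi^2)s_j+\psi^2u_j .
\]
By \eqref{eq:A}, \eqref{eq:f1} and \eqref{eq:f2}, $V\cdot\nabla F\le0$. By \eqref{eq:f3}, $\sum_j(s_j-a_j)y_j\ge\psi^2Q^2/4$. The last term of \eqref{eq:B} is
\[
\sum_jV^j\cdot\nabla a_j=\psi^2\sum_jV^j\cdot\nabla u_j+2\psi\psi'\sum_j(u_j-s_j)\,V^j\cdot\nabla\ell .
\]
From \eqref{eq:C} and (R2) we have $\sum_j|V^j\cdot\nabla u_j|\le C/t$ and $|V^j\cdot\nabla\ell|\le Cj^q/t$. Moreover,
\[
\sum_jj^q|u_j-s_j|\le2\sum_jj^q|s_j|+\sum_jw_jj^q|y_j|\le C(1+Q).
\]
As $Q\ge c_0$ wherever $\psi\neq0$, it follows that $|\sum_jV^j\cdot\nabla a_j|\le C\psi Q/t$. Hence
\[
S+\dv_\theta V\ge\frac{mt}4(\psi Q)^2-\frac Ct\,\psi Q\ge-\frac{C^2}{mt^3},
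\]
and Lemma~\ref{lem:ibp} completes the proof.
\end{proof}

\section{Universal consistency in low dimension or with small bags}\label{sec:pos}

We now assume \eqref{eq:star} and fix a distribution $\pr$. We regard $\rho$ as a measure on $\R^D$ and extend $\eta$ by zero. For a bag $z$, let $r=r_n(z)$ be the smallest radius for which $K(\theta)=P_\theta(W(Z,z)\le r)$ satisfies
\begin{equation}\label{eq:alpha}
\int K\,d\rho=\frac{2k}n .
\end{equation}
By Lemma~\ref{lem:F}, it exists once $2k<n$. In the next two lemmas, $\theta_0$ is in the support of $\rho$, $z$ is typical and $n$ is large. Constants may also depend on $\rho$ and on the sequences $(k_n)$ and $(m_n)$.

By (R5), there is a constant $C_*$ such that $E_\theta W(Z,z)\le C_*(|\theta-\theta_0|+m^{-1/d_*})$ on $B_0$. So, for $\theta\in B_0$,
\begin{equation}\label{eq:half}
P_\theta(W(Z,z)\le s)\ge\tfrac12\qquad\text{if}\quad s\ge2C_*\big(|\theta-\theta_0|+m^{-1/d_*}\big).
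\end{equation}

\begin{Lemma}\label{lem:radius}
We have $r_n(z)\to0$ uniformly over typical bags. If $d\ge5$, then $r_n(z)\le am^{-1/4}$ for some constant $a$.
\end{Lemma}
\begin{proof}
For fixed $s>0$, \eqref{eq:half} shows that $\int P_\theta(W(Z,z)\le s)\,d\rho(\theta)$ stays bounded away from zero. Since $k/n\to0$, the first claim follows.

Let $d\ge5$. By \eqref{eq:star}, there is $C'$ with $k/n\le(C'm^{1-d/4})^m$. Put $s=am^{-1/4}$, and take $n$ so large that $s\le m^{-2/9}$. Partition $X$ into the Voronoi cells $H$ of a maximal $s/2$-separated set. Each cell has diameter at most $s$ and volume at least $cs^d$. Let $n_H$ be the number of points of $z$ in $H$. A bag with the same cell counts is within distance $s$ of $z$, so
\[
P_\theta(W(Z,z)\le s)\ge m!\prod_H\frac{\mu_\theta(H)^{n_H}}{n_H!}.
\]
Since $z$ is typical, $\prod_Hn_H!\le\prod_H2^{n_H(n_H-1)/2}\le2^m$ and $\sum_i|z_i|^2\le Cm$. By (R6), for $\theta\in B_0$ the cell of $z_i$ has mass at least $cs^de^{-C|z_i|^2}$. Therefore
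\[
P_\theta(W(Z,z)\le s)\ge(cms^d)^m=(ca^dm^{1-d/4})^m,
\]
with $c$ independent of $a$. Choose $a$ with $ca^d\ge2C'$. The integral of the left side against $\rho$ is then at least $\rho(B_0)2^mk/n\ge2k/n$. So $r_n(z)\le s$.
\end{proof}

For $\kappa\in(0,1)$, define the convex set
\[
\mathcal D(\theta)=\conv\big(\{\theta\}\cup\ovl B(\theta_0,\kappa|\theta-\theta_0|)\big).
\]

\begin{Lemma}\label{lem:drop}
There are constants $\kappa,\omega\in(0,1)$ and $C$ such that $K(\theta)\le CK(\theta')$ whenever $|\theta-\theta_0|\le\omega$ and $\theta'\in\mathcal D(\theta)$.
\end{Lemma}
\begin{proof}
We may assume that $D\ge2$. Indeed, $D=1$ occurs only in case (S). There we embed the model, near $\theta_0$, in the family $f_\theta+\theta_2\phi$, where $\phi$ is smooth, has integral zero, and is not a multiple of $\partial f_{\theta_0}$. This family satisfies (R1)--(R6), which is all that we use here.

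Take $\omega$ from Lemma~\ref{lem:mono}, and put $h=h_0/\omega$. By Lemma~\ref{lem:radius}, $h\to0$. We first claim that
\begin{equation}\label{eq:core}
K(\theta)\le CK(\theta')\qquad\text{for all }\theta,\theta'\in\ovl B(\theta_0,h).
\end{equation}
Fix a constant $a\ge4C_*$, large enough for Lemma~\ref{lem:radius} if $d\geq5$. If $r\le am^{-1/4}$, then $h\le Cm^{-1/2}$. By Lemma~\ref{lem:harnack}, $\log K$ varies by at most $Cmh^2\le C$ on the ball. If $r>am^{-1/4}$, then $d\le4$ and $h\le Cr^2=o(r)$. In this case \eqref{eq:half} gives $\frac12\le K\le1$ on the ball. This proves \eqref{eq:core}.

Now place the origin at $\theta_0$, and let $t=|\theta|\in(h,\omega]$. By continuity, we may assume that $\theta'\notin\{0,\theta\}$. Let $t'=|\theta'|<t$, and let $\varphi\in[0,\pi]$ be the angle between $\theta$ and $\theta'$. If $\kappa$ is small enough in terms of $\omega$, then
\begin{equation}\label{eq:angle}
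\varphi\le\omega\log(t/t').
\end{equation}
To see this, write $\theta'=(1-\lambda)\theta+\lambda x$ with $|x|\le\kappa t$. If $1-\lambda\ge\sqrt\kappa$, then $\varphi\le\arcsin(\lambda\sqrt\kappa)\le2\lambda\sqrt\kappa$, while $\log(t/t')\ge\lambda(1-\kappa)$. Otherwise $t/t'\ge1/(2\sqrt\kappa)$, and the right side of \eqref{eq:angle} exceeds $\pi$.

Join $\theta$ to $\theta'$ by a logarithmic spiral around $0$ that turns through the angle $\varphi$, in a plane containing these three points. By \eqref{eq:angle}, its direction makes an angle of at most $\omega$ with the inward radial direction. Follow it up to the point $\theta''$ where it first reaches $\theta'$ or $\ovl B(0,h)$. Lemma~\ref{lem:mono} gives
\[
\log K(\theta'')-\log K(\theta)\ge-2\int_h^\infty\frac C{ms^3}\,ds=-\frac C{mh^2}\ge-C .
\]
If $\theta''\neq\theta'$, then both points lie in $\ovl B(0,h)$ and we finish with \eqref{eq:core}. The case $|\theta|\le h$ is also covered by \eqref{eq:core}.
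\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
For a parameter $\theta_0$ and a bag $z$, let $g=|\eta-\eta(\theta_0)|$ and
\[
\beta_n(\theta_0,z)=\frac n{2k}\int gK\,d\rho\ \in[0,1].
\]

\emph{Step 1: $\E[\beta_n(\theta,Z)]\to0$.} Fix a point $\theta_0$ at which the conclusion of Theorem~\ref{th:morse} holds, and fix $A$. By \eqref{eq:typ} and dominated convergence, it is enough to show that $\beta_n(\theta_0,z)\to0$ uniformly over typical bags.

Let $0<t\le\omega$. For $s>0$, put
\[
E_s=\{\theta\in B(\theta_0,t):K(\theta)>s\},\qquad M_s=\bigcup_{\theta\in E_s}\mathcal D(\theta).
\]
The set $E_s$ is open, so $M_s$ is $\sigma$-compact. By Lemma~\ref{lem:drop}, $E_s\subset M_s\subset\{K>s/C\}$.

Suppose that $E_s\neq\emptyset$, and let $R=\sup_{E_s}|\theta-\theta_0|$. We claim that $M_s$ is a $\kappa^2$-Morse set at $\theta_0$ of radius $R$. Clearly $B(\theta_0,\kappa R)\subset M_s\subset\ovl B(\theta_0,R)$. Let $\theta\in E_s$. If $|\theta-\theta_0|\ge\kappa R$, then $\mathcal D(\theta)$ contains $\ovl B(\theta_0,\kappa^2R)$. If not, then $\mathcal D(\theta)\subset B(\theta_0,\kappa R)$. In both cases $\mathcal D(\theta)$ and $\ovl B(\theta_0,\kappa^2R)$ lie in a common convex subset of $M_s$, which proves the claim. Consequently,
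\[
\int_{B(\theta_0,t)}gK\,d\rho\le\int_0^\infty\!\!\int_{M_s}g\,d\rho\,ds\le\Omega_{\kappa^2}(\theta_0,t)\int_0^\infty\rho(K>s/C)\,ds=C\,\Omega_{\kappa^2}(\theta_0,t)\,\frac{2k}n .
\]

For the remaining parameters we use (R7). By Lemma~\ref{lem:radius}, for large $n$ every bag with $W(Z,z)\le r$ has $W_2(\hat Z,\mu_{\theta_0})\le r'$. Comparing densities on this set of bags gives $K(\theta)\le e^{-c'm}K(\theta')$ for $\theta\in\Theta\setminus B(\theta_0,t)$ and $\theta'\in B(\theta_0,t')$. We integrate over $\theta'$ and use \eqref{eq:alpha}. Altogether,
\[
\beta_n(\theta_0,z)\le C\,\Omega_{\kappa^2}(\theta_0,t)+\frac{e^{-c'm}}{\rho(B(\theta_0,t'))}.
\]
Let $n\to\infty$ and then $t\to0$.

\emph{Step 2: the vote.} This step is standard; compare~\cite{CD}. Let $\epsilon\in(0,1)$, and fix $(\theta_0,z)$ with $\beta_n(\theta_0,z)\le\epsilon$. Let $\chi_i$ be the indicator of $W(Z^i,z)\le r_n(z)$. Then $\sum_i\chi_i$ has mean $2k$, and $\sum_i\chi_ig(\theta^i)$ has mean at most $2k\epsilon$. By Chernoff's bounds, outside an event of probability $e^{-k/4}+e^{-2k\epsilon/3}$, the first sum is at least $k$ and the second is at most $4k\epsilon$. The mean of $\eta(\theta^i)$ over the $k$ neighbors is then within $4\epsilon$ of $\eta(\theta_0)$.

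Given all $(\theta^i,Z^i)$, the labels are independent with means $\eta(\theta^i)$. By Hoeffding's inequality, there is $c_\epsilon>0$, depending only on $\epsilon$, such that
\[
\pr\big(|\eta_n(z)-\eta(\theta_0)|>5\epsilon\big)\le4e^{-c_\epsilon k}.
\]
For a new pair $(\theta,Z)$, let $U_n=\pr(\beta_n(\theta,Z)\le\epsilon,\ |\eta_n(Z)-\eta(\theta)|>5\epsilon\mid D_n)$. By Fubini's theorem, $\E[U_n]\le4e^{-c_\epsilon k}$. Since $Z$ and $Y$ are independent given $\theta$,
\[
0\le R_n-R^*\le2\,\E\big[\,|\eta_n(Z)-\eta(\theta)|\ \big|\ D_n\big]\le10\epsilon+2\,\pr(\beta_n(\theta,Z)>\epsilon)+2U_n .
\]
The middle term is not random, and it tends to zero by Step 1. As $\epsilon$ is arbitrary, $\E[R_n]\to R^*$. If $k_n/\log n\to\infty$, then $\sum_n\E[U_n]<\infty$. So $U_n\to0$ and $R_n\to R^*$ almost surely.
\end{proof}

\section{Inconsistency: explicit examples}\label{sec:nat}

In both parts of Theorem~\ref{th:nat}, the second moment of the measure determines $\tau$, so $R^*=0$.

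\subsection{Gaussian measures with random variance}
\begin{proof}[Proof of Theorem~\ref{th:nat}(a)]
For large $n$ we have $L\le m$, so $\xi\ge(em)^{-1/d}$. By \eqref{eq:bn} and $d\ge7$, we get $b_n\ge cm^{1/14}$. The uniform law gives $I_n$ a mass of at least $cm^{-2/d}$. Since $m^{-2/d}n/k\to\infty$, condition \eqref{eq:fool} holds along all integers, and Lemma~\ref{lem:fool} applies.
\end{proof}

\subsection{The Earth Mover's Distance}
\begin{proof}[Proof of Theorem~\ref{th:nat}(b)]
Put $\zeta=m^{-1/d}$. Let $Z,Z'$ be independent bags from $\mu$, and let $G(\tau)$ be the expected $W_1$ distance between the empirical measures of $\tau Z$ and $Z'$. By scaling and symmetry,
\[
G(\tau)=\tau\,G(1/\tau).
\]
Let $\varrho_i$ be the distance from $Z_i$ to the nearest point of $Z'$. Since the density is bounded, $\pr(\varrho_i\le u\zeta)\le Cu^d$ for all $u>0$. Hence $G(1)\ge\E[\varrho_1]\ge c\zeta$ and $\E[1/\varrho_1]\le C/\zeta$.

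Let $\pi$ be an optimal $W_1$ matching of $Z$ with $Z'$, and let $x_i=Z_i-Z'_{\pi(i)}$. Then $|x_i|\ge\varrho_i$. By concavity of the square root,
\[
|x_i+aZ_i|\le|x_i|+a\,\frac{x_i\cdot Z_i}{|x_i|}+\frac{a^2|Z_i|^2}{2\varrho_i}.
\]
So there is a number $\Lambda$ such that $G(1+a)\le G(1)+a\Lambda+Ca^2/\zeta$ for all $a>-1$. Let $\tau=1-h$ with $0<h\le\frac12$. We use this bound with $a=-h$ and with $a=h/\tau$. The terms with $\Lambda$ cancel, and
\[
2G(\tau)=G(\tau)+\tau G(1/\tau)\le(2-h)G(1)+Ch^2/\zeta .
\]
Thus there are $c_1,c_2>0$ such that $G(\tau)\le G(1)-3c_2\zeta^3$ for all $\tau$ in $I=[1-2c_1\zeta^2,1-c_1\zeta^2]$.

Changing one of the $2m$ points changes the distance between two bags by at most $C/m$. By the bounded differences inequality, given $\tau\in[\frac12,\frac32]$, the distance deviates from $G(\tau)$ by more than $c_2\zeta^3$ with probability at most $2\exp(-cm^{1-6/d})=o(1/n)$.

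Now take a new bag with label $1$. With probability tending to one, every training bag with $\tau\in I$ is closer to it than every training bag with label $1$. The number of training bags with $\tau\in I$ is binomial with mean $c_1\zeta^2n/2$, and $\zeta^2n/k\to\infty$. So with probability tending to one, all $k$ neighbors have label $0$.
\end{proof}

\section{Conclusion and open problems}
On regular models, replacing each measure by a sample preserves the universal consistency of the $W_2$ $k$-NN classifier, for all bag sizes, exactly when the base space has dimension at most four. From dimension six on, \eqref{eq:star} is the precise restriction on the bag size, and it can always be met by discarding points. Several questions remain.
\begin{itemize}
\item For $d=5$, we have proved that \eqref{eq:star} is necessary only when $m_n=o(\log^5(n/k_n))$. Is it always necessary? Our proof needs the fluctuations of $W^2$ to be smaller than the gain $\xi^4$, and Gaussian isoperimetry does not give this for larger bags. Feng~\cite{Feng} has shown that the cost of matching a uniform sample to the uniform measure on the torus has variance of order $m^{-1-4/d}$ for $d\ge5$. This suggests that the answer is yes.
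\item Which smooth models are inconsistent when \eqref{eq:star} fails? For compactly supported densities on $\R^d$ with $d\ge5$, the leading term of the matching cost is proportional to $\int f^{1-2/d}$~\cite{Xu}. We expect failure when this integral is not locally constant on the model.
\item Is four also the critical dimension for $W_p$ with $p\neq2$? The proof of Theorem~\ref{th:pos} depends on \eqref{eq:var}, which is special to $p=2$. It also leaves out singular covariance matrices and base spaces with boundary.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{th:morse}}\label{sec:app}

It is enough to treat each rational $\kappa$ separately. We first prove a maximal inequality. Let $\nu$ be a finite Borel measure and $\lambda>0$. Consider all triples $(x,R,M)$ in which $M$ is a $\kappa$-Morse set at $x$ of radius $R$ and $\nu(M)>\lambda\rho(M)$. Let $O$ be the union of the open balls $B(x,\kappa R/2)$. We claim that
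\begin{equation}\label{eq:max}
\rho(O)\le C(\kappa,D)\,\nu(\R^D)/\lambda .
\end{equation}

Let $E\subset O$ be compact, and cover it by finitely many of these balls. To each $y\in E$, assign a triple from this finite list whose ball contains $y$, and write $R_y,M_y$ for its radius and set. Then $M_y\subset\ovl B(y,2R_y)$, and $M_y$ contains $\conv(\{a\}\cup\ovl B(y,\kappa R_y/2))$ for every $a\in M_y$.

Choose $y_1,y_2,\dots$ in turn, taking for $y_j$ a point of $E\setminus\bigcup_{i<j}M_{y_i}$ with the largest $R_y$. Write $M_i=M_{y_i}$ and $R_i=R_{y_i}$. No triple is chosen twice, so the process stops, and the $M_i$ cover $E$. The radii $R_i$ are nonincreasing, and $|y_j-y_i|>\kappa R_i/2$ for $i<j$.

We bound the number of sets $M_i$ that contain a given point, which we take as the origin. At most one $y_i$ is zero. Divide the others among $C(\kappa,D)$ cones, in each of which unit vectors differ by at most $\kappa/8$. Suppose that $i<j$, that $0\in M_i\cap M_j$, and that $y_i,y_j$ lie in the same cone. Put $y=|y_i|\,y_j/|y_j|$. Then $|y-y_i|\le\kappa R_i/4$, so the segment $[0,y]$ lies in $M_i$. Since $y_j\notin M_i$, we have $|y_j|>|y_i|$ and
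\[
|y_j|-|y_i|=|y_j-y|\ge\kappa R_i/4 .
\]
If the cone holds $N$ such indices and $l$ is the last, then $(N-1)\kappa R_l/4\le|y_l|\le2R_l$. So $N\le1+8/\kappa$, and the $M_i$ have bounded overlap. Therefore
\[
\rho(E)\le\sum_i\rho(M_i)\le\frac1\lambda\sum_i\nu(M_i)\le C(\kappa,D)\,\nu(\R^D)/\lambda .
\]
Inner regularity of $\rho$ gives \eqref{eq:max}.

Now let $\epsilon>0$. Choose a continuous $\tilde\eta$ with $\|\eta-\tilde\eta\|_{L^1(\rho)}\le\epsilon$, and take $d\nu=|\eta-\tilde\eta|\,d\rho$. Suppose that $x$ lies in the support of $\rho$, that $x\notin O$, and that $|\eta(x)-\tilde\eta(x)|\le\lambda$. The triangle inequality and the continuity of $\tilde\eta$ give $\lim_{t\downarrow0}\Omega_\kappa(x,t)\le2\lambda$. By \eqref{eq:max} and Markov's inequality, the other points form a set of measure at most $(C(\kappa,D)+1)\epsilon/\lambda$. Letting $\epsilon\to0$ and then $\lambda\to0$ proves \eqref{eq:morse}. \qed

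\end{document}
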